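# The Price of Not Randomizing: Surrogate Excess Risk of the Support Vector Machine with Two and Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Razawy, Masarotto and van der Hoeven showed that binary regularized ERM with the hinge loss has a fast rate if it randomizes on unstable inputs. After $T$ examples, its expected classification error exceeds the best hinge risk of norm at most $R$ by $O(R^2/T)$. We study what is lost when it predicts greedily instead, as the support vector machine does. We take features in a unit ball of arbitrary dimension, $T$ large, $72\le R\le T^{1/4}$, and the best regularization parameter for the given $T$ and $R$. With three classes the worst-case excess is $\Theta(R/\sqrt T)$, although randomization still gives $O(R^2/T)$. With two classes it is $\Omega(R^2\sqrt{\log T/\log\log T}/T)$ and $O(R^2\sqrt{\log T}/T)$. Thus the randomization cannot be dropped in either case. The binary upper bound needs no noise condition, and it improves on the $O(R/\sqrt T)$ of the classical leave-one-out analysis.

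## 1 Introduction

In batch classification the learner receives $T$ independent examples $(x_t,y_t)$ from a distribution $\mathcal D$, with $x_t\in\mathbb R^d$ and $\|x_t\|\le1$. For $K=2$ classes we take $y\in\{-1,1\}$, $W\in\mathbb R^d$, and the margin $m(W,x,y)=y\langle W,x\rangle$. For $K\ge3$ we take $y\in[K]$, $W\in\mathbb R^{K\times d}$, and the margin of Crammer and Singer [2001], $m(W,x,y)=\langle W^y,x\rangle-\max_{k\ne y}\langle W^k,x\rangle$. The hinge risk is $L(W)=\mathbb E(1-m(W,x,y))_+$. Regularized empirical risk minimization (ERM) returns

$$\widehat W=\arg\min_W\ \sum_{t=1}^T\big(1-m(W,x_t,y_t)\big)_++\frac{\|W\|^2}{2\eta}.\tag{1}$$

The *greedy* prediction is the label with the highest score, with ties broken by a fixed order. Greedy prediction from (1) is the soft-margin support vector machine (SVM) without an offset. We write $\mathrm{err}_T(\eta)$ for its probability of a mistake, over the sample and a fresh example.

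Razawy et al. [2026, Theorem 9] treat $K=2$ and $\eta=1/4$. They replace the greedy prediction by a coin flip whenever $|\langle\widehat W,x\rangle|\le\eta\|x\|^2$. The resulting error is at most $L(U)+2\|U\|^2/(T+1)$ for every $U$. One aim of their stability principle is to randomize less, and on i.i.d. data one might hope not to randomize at all. We therefore study the *surrogate excess risk* of the best-tuned SVM,

$$\mathcal R_K(T,R)=\inf_{\eta>0}\ \sup_{d,\mathcal D}\Big(\mathrm{err}_T(\eta)-\min_{\|U\|\le R}L(U)\Big).$$

For large $T$ and $72\le R\le T^{1/4}$ we prove

$$c\,\frac{R^2}{T}\sqrt{\frac{\log T}{\log\log T}}\le\mathcal R_2(T,R)\le C\,\frac{R^2}{T}\sqrt{\log T},\qquad c\,\frac{R}{\sqrt T}\le\mathcal R_3(T,R)\le C\,\frac{R}{\sqrt T}.$$

**A tight lower bound for three classes.** No choice of $\eta$ gives the greedy rule a fast rate (Theorem 3). The example can be placed at any hinge risk level $h\ge CR^2/T$. It then matches the term $R\sqrt{h/T}$ of the classical upper bound.

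**A lower bound for two classes.** The guarantee of Razawy et al. fails for the greedy rule, for every $\eta$ and with any constant in place of 2 (Theorem 4).

**A nearly matching upper bound for two classes.** With $\eta$ of order $1/\sqrt{\log T}$, the ordinary binary SVM has error at most $L(U)+O\big((1+\|U\|^2\sqrt{\log T})/T\big)$, for all $U$ simultaneously (Theorem 5).

The lower bounds concern greedy prediction from (1). They do not apply to arbitrary deterministic learners.

**Organization.** Section 2 collects the tools and the baseline bounds. Section 3 treats three classes and Section 4 treats two. Proofs are in the appendices.

### 1.1 Further Related Work

Using randomization to exploit the gap between a surrogate loss and the zero-one loss is due to van der Hoeven [2020]. The batch result of Razawy et al. combines it with stability [Bousquet and Elisseeff, 2002, Koren and Levy, 2015].

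For the greedy rule, the closest work is the leave-one-out analysis of kernel methods [Zhang, 2003]. The best distribution-free guarantee we know with coefficient one on $L(U)$ has excess of order $\|U\|\sqrt{L(U)/T}+\|U\|^2/T$. We recall it in Proposition 1. Faster rates for SVMs are known for separable data [Hanneke and Kontorovich, 2021] and under noise conditions [Steinwart and Scovel, 2007, Blanchard et al., 2008]. Margin bounds that hold uniformly over halfspaces contain a square-root term that cannot be removed [Grønlund et al., 2020, Larsen and Schalburg, 2025].

The Crammer–Singer loss is not Bayes consistent [Tewari and Bartlett, 2007]. Theorem 3 describes a different, finite-sample effect: the error of any $W$ is at most $L(W)$, so a population minimizer has no surrogate excess risk.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $W^k$ for row $k$ of $W$, and $e_k$ for a standard basis vector of $\mathbb R^K$. The letters $c,C$ are positive absolute constants that may change between statements.

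Table 1: Worst-case surrogate excess risk of (1), for large $T$ and $72\le R\le T^{1/4}$. Upper bounds use a suitable $\eta$. Lower bounds hold for every $\eta$.

| Reference | $K$ | Prediction | Bound |
|---|---|---|---|
| Razawy et al. [2026] | 2 | randomized | $O(R^2/T)$ |
| Their argument (Proposition 1b) | 3 | randomized | $O(R^2/T)$ |
| Leave-one-out (Proposition 1a) | 2, 3 | greedy | $O(R/\sqrt T)$ |
| This work (Theorem 3) | 3 | greedy | $\Omega(R/\sqrt T)$ |
| This work (Theorem 4) | 2 | greedy | $\Omega(R^2\sqrt{\log T/\log\log T}/T)$ |
| This work (Theorem 5) | 2 | greedy | $O(R^2\sqrt{\log T}/T)$ |

## 2 Stability and Optimality in Regularized ERM

By the subgradient condition, $W$ solves (1) if and only if

$$W=\eta\sum_t\alpha_tG_t,\qquad\alpha_t\in[0,1],\tag{2}$$

where $\alpha_t=1$ if example $t$ has margin below 1 and $\alpha_t=0$ if it has margin above 1. For two classes $G_t=y_tx_t$. Otherwise $G_t=(e_{y_t}-q_t)x_t^\top$, where $q_t$ is a distribution on the wrong labels with the highest score. If the features lie in mutually orthogonal subspaces, then (1) splits into one problem per subspace.

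For upper bounds we draw $n=T+1$ examples. Let $W$ be the minimizer on all of them and $W^{-i}$ the minimizer without example $i$. Let $z_i$ and $Z_i$ be the margins of example $i$ under $W$ and $W^{-i}$. By exchangeability, $n\,\mathrm{err}_T(\eta)\le\mathbb E\sum_i\mathbb 1[Z_i\le0]$. The margin is $G$-Lipschitz in $W$, with $G=1$ for two classes and $G=\sqrt2$ otherwise. This gives the standard stability bounds

$$\|W-W^{-i}\|\le G\eta,\qquad|z_i-Z_i|\le G^2\eta.\tag{3}$$

We compare against the following two bounds. Part (a) is classical. Part (b) applies the batch argument of Razawy et al. to the competitive set of their online algorithm.

**Proposition 1 (Baselines).** *The following hold for every $\mathcal D$ and $U$.*

*(a) $\mathrm{err}_T(1/4)\le L(U)+2\|U\|\sqrt{L(U)/n}+4\|U\|^2/n$.*

*(b) Let $K\ge3$ and $\eta=1/(4K)$. A uniformly random label from $\{k:m(\widehat W,x,k)\ge-2\eta\}$ is wrong with probability at most $L(U)+2K\|U\|^2/n$.*

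Our lower bounds must also cover large $\eta$. There the SVM overfits, and one example suffices for both values of $K$.

**Lemma 2 (Weak Regularization).** *Let $K\in\{2,3\}$, $h\in(0,1]$ and $hT\ge1$. There are a distribution and a comparator with $\|U\|\le2$ and $L(U)\le h$ such that $\mathrm{err}_T(\eta)\ge L(U)+h/128$ for all $\eta>256$.*

Appendix A contains the proofs.

## 3 Multiclass Hinge Loss

**Theorem 3 (Three-Class Lower Bound).** *Let $K=3$, $R\ge2$, $h\in(0,1]$ and $hT\ge CR^2$. For every $\eta>0$ there are a distribution and a comparator with $\|U\|\le R$ and $L(U)\le h$ such that*

$$\mathrm{err}_T(\eta)\ge L(U)+cR\sqrt{h/T}.$$

The construction gives each hard example of class 1 a private coordinate, a device familiar from Freund and Schapire [1999]. During training, the SVM uses this coordinate to equalize the scores of the two wrong labels. It therefore behaves as though the correct score only had to beat their average. At test time the private coordinate is new, and the correct score has to beat their maximum. We arrange two shared coordinates so that almost every hard test example is then misclassified, while a comparator has positive average margin. Appendix B gives the proof.

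Proposition 1(a) shows that the bound is tight. By Proposition 1(b), the same weights $\widehat W$ at $\eta=1/12$ achieve $O(R^2/T)$ with randomized predictions. So the slow rate comes from the prediction rule alone.

## 4 Binary Hinge Loss

### 4.1 Lower Bound

With one wrong label there is nothing to equalize, and we need a different mechanism.

**Theorem 4 (Binary Lower Bound).** *Let $K=2$, $T\ge C$ and $72\le R\le T^{1/4}$. For every $\eta>0$ there are a distribution and a comparator with $\|U\|\le R$ such that*

$$\mathrm{err}_T(\eta)\ge L(U)+c\,\frac{R^2}{T}\sqrt{\frac{\log T}{\log\log T}}.$$

Let $s$ be of order $\sqrt{\log T/\log\log T}$. In each block of the construction, the sample contains about $s^2$ nearly orthogonal noisy examples. The clean examples are so varied that one of them points against the sum of the noisy ones. To classify it correctly, the SVM inflates a shared weight to order $\eta s$. That weight then causes mistakes on a third group of examples, which has mass of order $s/T$. Appendix C.1 gives the proof.

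In Theorems 3 and 4, one distribution and one event of the sample serve all $\eta\le256$. Choosing $\eta$ in this range from the data therefore does not help. The mistakes counted for these $\eta$ have strictly negative margin, so they are not caused by ties.

### 4.2 Upper Bound

**Theorem 5 (Binary Upper Bound).** *There is an absolute constant $c_0>0$ with the following property. If $K=2$ and $0<\eta\le c_0/\sqrt{\log(T+1)}$, then for every $\mathcal D$ and $U$,*

$$\mathrm{err}_T(\eta)\le L(U)+\frac{1}{T+1}\Big(\frac{9\|U\|^2}{\eta}+\frac14\Big).$$

The classical analysis counts every support vector as a mistake. We keep a credit for those that the leave-one-out solution classifies correctly. This credit replaces the gap that randomization would create. To show that it is large enough, we compare the sample and population versions of (2) using the next lemma.

**Lemma 6 (Covariance Bound).** *For every $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that the following holds. Let $n\ge2$ and let $v,v_1,\dots,v_n$ be i.i.d. in the unit ball. Let $g$ be a measurable map into the unit ball, and put $\xi=\sum_i(g(v_i)-\mathbb Eg(v))$. Let $c_1,\dots,c_n\in[-1,1]$ be measurable functions of $(v_1,\dots,v_n)$, and put*

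$$\zeta=\sum_ic_iv_i,\qquad u=\xi-\zeta.$$

*Let $\tilde u$ be a measurable function of $(v_1,\dots,v_n)$ with $\|\tilde u-u-u_0\|\le1$ for a deterministic vector $u_0$. Then*

$$\mathbb E\langle u-\mathbb Eu,\zeta\rangle\le\epsilon\,n\,\mathbb E|\langle\tilde u,g(v)\rangle|+C_\epsilon\sqrt{\log n}\,\Big(1+\mathbb E\sum_i|c_i|\Big).$$

In the application, $\xi$ is the sampling noise, $\zeta$ is the part absorbed by changes in the coefficients $\alpha_i$, and $u$ is the part that reaches the weights. Directions of large variance are paid for by the size of the test margins. Directions of small variance are paid for by the total change in the coefficients. Appendices C.2 and C.3 give the proofs.

A factor $\sqrt{\log\log T}$ separates Theorems 4 and 5, and we leave it open. We also do not know whether the rate in Theorem 5 holds for a small constant $\eta$.

## References

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

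G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 36(2), 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2, 2001.

Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3), 1999.

A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, 2021.

T. Koren and K. Levy. Fast rates for exp-concave empirical risk minimization. In *NeurIPS*, 2015.

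K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

A. Razawy, V. Masarotto, and D. van der Hoeven. Improved algorithms for online classification with surrogate losses. In *NeurIPS*, 2026.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35(2), 2007.

A. Tewari and P. Bartlett. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8, 2007.

D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6), 2003.

## A Details of Stability and Optimality (Section 2)

Write $\ell_i$ for the hinge loss on example $i$. Adding the strong convexity inequalities at $W$ and at $W^{-i}$ gives

$$\|W-W^{-i}\|^2/\eta\le\ell_i(W^{-i})-\ell_i(W)\le G\|W-W^{-i}\|.$$

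This proves (3).

### A.1 Proof of Proposition 1

(a) If $Z_i\le0$ then $z_i\le1/2$, so $\alpha_i=1$. Hence $M=\mathbb E\sum_i\alpha_i$ is at least $n\,\mathrm{err}_T(\eta)$. Since $\langle W,G_i\rangle=z_i$, equation (2) gives $\|W\|^2/\eta=\sum_i\alpha_iz_i\le\sum_i\alpha_i$.

Also $\ell_i(U)\ge\alpha_i(1-\langle U,G_i\rangle)$. Summing, taking expectations and using Cauchy–Schwarz gives $M\le nL(U)+\|U\|\sqrt{M/\eta}$. The claim follows because $M\le a+b\sqrt M$ implies $M\le a+b\sqrt a+b^2$.

(b) We show that on an example with margin $m$, the mistake probability is at most $(1-m-2\eta)_+$.

- If the true label is outside the set, then $m<-2\eta$ and the bound exceeds 1.
- If it is the only label in the set, there is no mistake.
- Otherwise $m\le2\eta$, and the mistake probability is at most $1-1/K=1-4\eta\le1-m-2\eta$.

By (3), $(1-Z_i-2\eta)_+\le\ell_i(W)$. Finally $\sum_i\ell_i(W)\le\sum_i\ell_i(U)+\|U\|^2/(2\eta)$. Take expectations and divide by $n$. ∎

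### A.2 Proof of Lemma 2

The binary problem with parameter $\eta$ is the two-row matrix problem with parameter $\eta/2$, with binary weight vector $W^1-W^2$. We may therefore use the matrix form for both values of $K$ and assume $\eta>128$.

Let $k=\lceil hT\rceil$, let $f_\star,f_0,\dots,f_k$ be orthonormal, and put $x_j=(f_0+f_j)/\sqrt2$. Group $j\in[k]$ consists of $(x_j,1)$ with mass $h/(2k)$ and $(x_j/32,2)$ with mass $h/(4k)$. The remaining mass is on $(f_\star,1)$. Take $U^1=\sqrt2f_0+f_\star$ and all other rows zero. Then $\|U\|=\sqrt3$ and $L(U)=h/4+h/128$.

By (2), the groups contribute $\sum_jc_jx_j^\top$ to $\widehat W$. Here $c_j\in\mathbb R^K$ is the sum of $\eta\alpha_t(e_1-q_t)$ over the sampled label-1 examples of group $j$ and $\frac\eta{32}\alpha_t(e_2-q_t)$ over its label-2 examples. The score vector at $x_j$ is $b+c_j/2$, where $b=\frac12\sum_lc_l$. Its entries sum to zero, and its third entry, if present, is nonpositive.

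We claim that $b_1-b_2\le2$. Otherwise some $j$ has $c_{j,1}>c_{j,2}$, and at $x_j$ the first score exceeds the second by more than 2. These two scores have a nonnegative sum, so the first exceeds 1. Thus $(x_j,1)$ has margin above 1, and its copies have $\alpha_t=0$. This forces $c_{j,2}\ge c_{j,1}$, a contradiction.

Call group $j$ *bad* if the sample contains its label-2 example but not its label-1 example. If a sampled example of a bad group has $\alpha_t=1$, then $c_{j,2}-c_{j,1}\ge\eta/32>4$. Otherwise that example has margin at least 1. In both cases label 2 outscores label 1 at $x_j$.

The predictions at $x_j$ and $x_j/32$ agree. So every group has error mass at least $h/(4k)$, and a bad group has at least $h/(2k)$. With $r=hT/k\in[1/2,1]$, a group is bad with probability at least

$$\frac{Th}{4k}\Big(1-\frac{3h}{4k}\Big)^{T-1}\ge\frac r4\Big(1-\frac{3r}4\Big)\ge\frac1{16}.$$

Hence $\mathrm{err}_T(\eta)\ge h/4+h/64=L(U)+h/128$. ∎

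## B Details of Multiclass Hinge Loss (Section 3)

*Proof of Theorem 3.* For $\eta>256$ apply Lemma 2, noting that $h\ge R\sqrt{h/T}$. Now let $\eta\le256$. Let $\kappa>0$ be a small absolute constant, and put $N=hT$ and $\lambda=\kappa/\sqrt N$. Constants hidden in $O(\cdot)$ do not depend on $\kappa$.

**The distribution.** The feature space is the orthogonal sum of a plane and the span of orthonormal vectors $f_\star,f_1,\dots,f_k$, where $k\ge(T+1)^2N$. The example $(f_\star,1)$ has mass $1-h$. Each of the following four types has mass $h/4$. The vectors $p_\tau$ lie in the plane, and $j$ is uniform on $[k]$.

| Type $\tau$ | Label | $p_\tau$ | Feature vector |
|---|---|---|---|
| $+$ | 1 | $(5,30)$ | $\lambda p_++\sqrt\kappa f_j$ |
| $-$ | 1 | $(5,-30)$ | $\lambda p_-+\sqrt\kappa f_j$ |
| $a$ | 2 | $(8,0)$ | $\lambda p_a$ |
| $b$ | 2 | $(-2,1)$ | $\lambda p_b$ |

For small $\kappa$ all features lie in the unit ball.

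**The comparator.** Take $U^1=(R/2,0)+f_\star$ and $U^2=U^3=0$, so that $\|U\|\le R$. The four types have margins $\frac{R\lambda}2\cdot(5,5,-8,0)$. These are at most 1 because $N\ge R^2$ and $\kappa$ is small. Therefore

$$L(U)=h\Big(1-\frac{\kappa R}{4\sqrt N}\Big).\tag{4}$$

**The ERM solution.** The coordinate $f_\star$ forms a separate problem, which we ignore. Let $n_\tau$ be the number of sampled examples of type $\tau$. Call the sample *good* if $|n_\tau-N/4|\le\kappa N/4$ for all four types and no index $j$ occurs twice. Fix a good sample. For $\theta=(\theta_+,\theta_-)\in[-1,1]^2$ define

$$\gamma_\pm=\Big(1,-\frac{1+\theta_\pm}2,-\frac{1-\theta_\pm}2\Big),\qquad\gamma_a=(-1,1,0),\qquad\gamma_b=(0,1,-1),$$

$$W_\theta=\eta\sum_t\gamma_{\tau_t}x_t^\top,\qquad P_\theta=\frac4N\sum_\tau n_\tau\gamma_\tau p_\tau^\top.$$

Under $W_\theta$, an example of type $\tau$ has score vector $\frac{\eta\kappa^2}4P_\theta p_\tau$, provided it has no index $j$ that occurs in the sample. A training example of type $\pm$ has the additional term $\eta\kappa\gamma_\pm$. So labels 2 and 3 tie on these training examples exactly when

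$$\theta_\pm=\frac\kappa4\,\langle P_\theta^2-P_\theta^3,\,p_\pm\rangle.$$

The right side is continuous in $\theta$ and is $O(\kappa)$ on $[-1,1]^2$. For small $\kappa$, Brouwer's fixed point theorem gives a solution, and it satisfies $|\theta_\pm|=O(\kappa)$. For this solution $P_\theta=P+O(\kappa)$, where $P$ has rows $(2,0)$, $(1,1)$ and $(-3,-1)$. Direct calculation gives

$$Pp_+=(10,35,-45),\quad Pp_-=(10,-25,15),\quad Pp_a=(16,8,-24),\quad Pp_b=(-4,-1,5).\tag{5}$$

For small $\kappa$, the entries of each $P_\theta p_\tau$ have the same strict order as in (5).

We now verify (2). All training margins are $O(\eta\kappa)$, hence below 1 for small $\kappa$, which agrees with $\alpha_t=1$. The best wrong label is 1 for type $a$ and 3 for type $b$, which agrees with $\gamma_a$ and $\gamma_b$. For types $\pm$ the two wrong labels tie, so $\gamma_\pm$ is admissible. Thus $\widehat W=W_\theta$.

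**The error.** By (5), fresh examples of types $+,-,a,b$ receive the labels $2,3,1,3$, unless their index $j$ occurs in the sample. All four labels are wrong.

By Chebyshev's inequality, the conditions on the counts fail with probability at most $16/(\kappa^2N)$. Given the type of the fresh example, a repeated index among all $T+1$ examples has probability at most $1/N$. Hence $\mathrm{err}_T(\eta)\ge h(1-17/(\kappa^2N))$. Together with (4), for $N$ above an absolute constant,

$$\mathrm{err}_T(\eta)-L(U)\ge h\Big(\frac{\kappa R}{4\sqrt N}-\frac{17}{\kappa^2N}\Big)\ge\frac\kappa8R\sqrt{h/T}.\qquad∎$$

## C Details of Binary Hinge Loss (Section 4)

### C.1 Proof of Theorem 4

For $\eta>256$ apply Lemma 2 with $h=1$. This suffices because $R^2\le\sqrt T$. Now let $\eta\le256$, and set

$$\kappa=\frac1{32},\qquad s=\Big\lfloor\sqrt{\frac{\log T}{4\log\log T}}\Big\rfloor,\qquad k=128s^3,\qquad B=\Big\lfloor\frac{R^2}{5120}\Big\rfloor.$$

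Then $1\le B\le\sqrt T$ and $B\ge R^2/10240$.

**The distribution.** All labels are $+1$. There are $B$ mutually orthogonal blocks, each of mass $1/B$. A block has orthonormal vectors $u_0,u_1,f_1,\dots,f_k$ and three kinds of examples.

- *Noisy* examples are $\kappa(f_j-u_0/T)$ with $j$ uniform on $[k]$. Their total mass is $2s^2/T$.
- The *target* example is $\kappa(u_1-u_0)$. Its mass is $s/(8T)$.
- *Clean* examples are $\kappa(u_0-\frac1s\sum_{j\in J}f_j)$, with $J$ a uniform subset of $[k]$ of size $s^2$. They have the remaining mass, which is at least $1/(2B)$ for large $T$.

**The comparator.** Let $U$ equal $32(u_0+2u_1)$ on each block. Then $\|U\|^2=5120B\le R^2$. Target and clean examples have margin 1, and noisy examples have margin $-1/T$. So each block contributes $(2s^2/T)(1+1/T)$ to $L(U)$.

**A likely event.** Fix a block and call the sample *good* if:

1. at least $s^2$ distinct indices $j$ occur among its noisy examples;
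2. the target occurs at most $s/4$ times;
3. every clean vector occurs at least $s$ times.

While fewer than $s^2$ indices have occurred, each draw brings a new one with probability at least $1.5s^2/T$. By Chernoff's bound, the first condition fails with probability at most $e^{-s^2/12}$. The second fails with probability at most $e^{-s/24}$.

For large $T$ there are $\binom k{s^2}\le(128es)^{s^2}\le T^{1/4}$ clean vectors, and each has expected count at least $T^{1/4}/2$. So the third condition fails with probability at most $T^{1/4}\exp(-T^{1/4}/16)$. Altogether, the sample is good with probability $1-o(1/s)$.

**The ERM solution.** Fix a good sample and put $\omega=\widehat W/(\eta\kappa)$. Let $a_{\rm n},a_{\rm t},a_{\rm c}$ be the sums of the coefficients in (2) over the noisy, target and clean examples of the block. Then

$$\langle\omega,u_1\rangle=a_{\rm t}\le s/4,\qquad\langle\omega,u_0\rangle=a_{\rm c}-a_{\rm t}-a_{\rm n}/T\ge-T.$$

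We claim that $\langle\omega,u_0\rangle>\langle\omega,u_1\rangle$. Suppose not. Then $a_{\rm c}\le2a_{\rm t}+1\le s/2+1$.

Consider a sampled noisy example with index $j$. If its coefficient is 1, then (2) gives $\langle\omega,f_j\rangle\ge1-a_{\rm c}/s$. Otherwise its margin is at least 1, and $\eta\kappa^2\le1/4$ gives $\langle\omega,f_j\rangle\ge4+\langle\omega,u_0\rangle/T\ge3$. So $\langle\omega,f_j\rangle\ge1-a_{\rm c}/s$ in both cases. Let $J$ consist of $s^2$ such indices. For $s>4$,

$$\frac1s\sum_{j\in J}\langle\omega,f_j\rangle\ge s-a_{\rm c}\ge\frac s2-1>\frac s4\ge\langle\omega,u_0\rangle.$$

The clean vector for $J$ thus has negative margin, so all its copies have coefficient 1. This gives $a_{\rm c}\ge s$, a contradiction. The claim follows.

**The error.** On a good sample, the claim shows that the target has negative margin and that $\langle\omega,u_0\rangle>0$. If no sampled noisy example has index $j$, then $\langle\omega,f_j\rangle\le0$ by (2). The noisy example with that index then has negative margin too.

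The expected fraction of indices that occur in noisy examples is at most $2s^2/k$. So the block contributes to $\mathrm{err}_T(\eta)$ at least

$$\frac1T\Big[\Big(2s^2+\frac s8\Big)\big(1-o(1/s)\big)-\frac{4s^4}k\Big]=\frac1T\Big[2s^2+\frac{3s}{32}-o(s)\Big].$$

Summing over blocks gives $\mathrm{err}_T(\eta)-L(U)\ge Bs/(16T)$ for large $T$. ∎

### C.2 Proof of Lemma 6

Write $g=g(v)$ and let $\mathbb E_v$ integrate over $v$ only. For a random vector $X$ write $X^\circ=X-\mathbb EX$. Put $N=n\mathbb E|\langle\tilde u,g\rangle|$ and $V=\mathbb E\sum_i|c_i|$. Let $\delta=\epsilon/2$ and $\Lambda=12/\delta^2$, and define

$$\Sigma=n\,\mathbb Egg^\top,\qquad A=(\Sigma+\Lambda I)^{-1/2},\qquad r_i=A(g(v_i)-\mathbb Eg),\qquad\chi=\sum_ir_i=A\xi,$$

$$Q=A\Sigma A,\qquad Q_0=\mathbb E\chi\chi^\top,\qquad\Theta=\operatorname{tr}(QQ_0).$$

Then $\|A\|_{\rm op}\le\Lambda^{-1/2}$, $\|r_i\|\le2\Lambda^{-1/2}\le1$ and $0\preceq Q_0\preceq Q\preceq I$. In particular, $\operatorname{tr}Q_0^2\le\Theta$ and $\mathbb E\|Q\chi\|^2\le\Theta$.

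Split $\xi=a+b$ with $a=\Sigma A\chi$ and $b=\Lambda A\chi$. Since $u^\circ+\zeta^\circ=\xi$, we may define $\nu=u^\circ-b=a-\zeta^\circ$. This vector has mean zero. With $H=\mathbb E\|\nu\|^2$,

$$\mathbb E\langle u^\circ,\zeta\rangle=\mathbb E\langle\nu+b,\zeta^\circ\rangle=\mathbb E\langle\nu,a\rangle+\mathbb E\langle b,\zeta^\circ\rangle-H.\tag{6}$$

**Step 1: a bounded approximation of $a$.** Let $\phi=\langle\chi,Ag\rangle$. Then

$$a=n\mathbb E_v[\phi g],\qquad\langle b,g\rangle=\Lambda\phi,\qquad n\mathbb E\phi^2=\Theta.$$

We replace $\phi$ by a bounded function and control the remainder in $L^2$. This idea comes from proofs of Grothendieck's inequality; see Alon and Naor [2006]. Let $\tau(t)=\delta\sin(t/\delta)$ and $\rho(t)=t-\tau(t)$. Write $a=a_1+a_2$, where

$$a_1=n\mathbb E_v[\tau(\phi)g],\qquad a_2=\Phi(\chi),\qquad\Phi(x)=n\mathbb E_v[\rho(\langle x,Ag\rangle)g].$$

The Efron–Stein inequality [Boucheron et al., 2013, Chapter 3], applied to each coordinate, gives

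$$\mathbb E\|a_2^\circ\|^2\le\sum_i\mathbb E\|\Phi(\chi)-\Phi(\chi-r_i)\|^2.$$

Since $|\rho''|\le1/\delta$, the $i$th difference equals $\Phi'(\chi-r_i)r_i$ plus a remainder of norm at most $r_i^\top Qr_i/(2\delta)$. As $r_i^\top Qr_i\le1$, the expected squared norms of these remainders sum to at most $\Theta/(4\delta^2)$.

For a scalar function $f$ of $v$, Cauchy–Schwarz and $Q\preceq I$ give $\|n\mathbb E_v[fAg]\|^2\le n\mathbb E_vf^2$. Apply this to each row of $\Phi'(x)=n\mathbb E_v[\rho'(\langle x,Ag\rangle)g(Ag)^\top]$. Using $|\rho'(t)|\le|t|/\delta$ and $\|g\|\le1$, we get $\|\Phi'(x)\|^2\le x^\top Qx/\delta^2$ in Frobenius norm.

The vector $r_i$ is independent of $\chi-r_i$ and has covariance $Q_0/n\preceq I/n$. So the expected squared norms of the linear terms sum to at most $\Theta/\delta^2$. Therefore

$$\mathbb E\|a_2^\circ\|^2\le4\Theta/\delta^2.\tag{7}$$

**Step 2: the first term of (6).** We have

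$$\mathbb E\langle\nu,a\rangle=\mathbb E\langle\nu,a_2^\circ\rangle-\mathbb E\langle b,a_1\rangle+\mathbb E\langle u+u_0,a_1^\circ\rangle.$$

By (7), $\mathbb E\langle\nu,a_2^\circ\rangle\le H/4+4\Theta/\delta^2$.

Given $v$, the variable $\phi$ is a sum of independent centered terms bounded by $2/\Lambda$, with total variance $\sigma^2\le1/\Lambda$. Its conditional fourth moment is therefore at most $3\sigma^4+4\sigma^2/\Lambda^2\le4\sigma^2/\Lambda$. Since $t\tau(t)\ge t^2-t^4/(6\delta^2)$,

$$\mathbb E\langle b,a_1\rangle=\Lambda n\mathbb E[\phi\tau(\phi)]\ge(\Lambda-1/\delta^2)\Theta.$$

Next, $a_1^\circ=n\mathbb E_v[(\tau(\phi)-\mathbb E[\tau(\phi)\mid v])\,g]$, and the scalar factor is bounded by $2\delta=\epsilon$. Hence

$$\mathbb E\langle u+u_0,a_1^\circ\rangle\le\mathbb E\langle\tilde u,a_1^\circ\rangle+\mathbb E\|a_1^\circ\|\le\epsilon N+\mathbb E\|a_1^\circ\|.$$

From $a_1^\circ=\nu+\zeta^\circ-a_2^\circ$ and (7),

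$$\mathbb E\|a_1^\circ\|\le\sqrt H+2V+2\sqrt\Theta/\delta\le H/4+2V+\Theta/\delta^2+2.$$

Collecting these bounds and using $6/\delta^2=\Lambda/2$ gives

$$\mathbb E\langle\nu,a\rangle\le\epsilon N+2V+2+H/2-\Lambda\Theta/2.\tag{8}$$

**Step 3: the second term of (6).** Draw an independent copy $v_1',\dots,v_n'$ of the sample. Put $\Delta_i=A(g(v_i)-g(v_i'))$, so that $\|\Delta_i\|\le1$. Let $\Pi$ project onto the eigenspaces of $\sum_i\Delta_i\Delta_i^\top$ with eigenvalue above 256. Set

$$\chi_1=(I-\Pi)\sum_i\Delta_i,\qquad\chi_2=\Pi\sum_i\Delta_i.$$

Given the unordered pairs $\{v_i,v_i'\}$, the projection $\Pi$ is fixed and the $\Delta_i$ have independent uniform signs. So $\chi_1$ has mean zero. Since $\zeta$ does not depend on the copy,

$$\mathbb E\langle b,\zeta^\circ\rangle=\Lambda\mathbb E\langle\chi_1,A\zeta\rangle+\Lambda\mathbb E\langle\chi_2,A\zeta^\circ\rangle.\tag{9}$$

Let $\mu_j$ be the eigenvalues of the Gram matrix of the $\Delta_i$. Its diagonal entries are at most 1, so Weyl's inequality gives $\sum_j(\mu_j-1)_+^2\le\sum_{i\ne j}\langle\Delta_i,\Delta_j\rangle^2$. The right side has expectation at most $4\operatorname{tr}Q_0^2\le4\Theta$. For $\mu>256$ we have $\mu\le(\mu-1)^2/64$. Thus

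$$\mathbb E\|\chi_2\|^2=\mathbb E\sum_{j:\,\mu_j>256}\mu_j\le\Theta/16.$$

As $A\zeta^\circ=Q\chi-A\nu$, Cauchy–Schwarz gives

$$\Lambda\mathbb E\langle\chi_2,A\zeta^\circ\rangle\le\frac{\Lambda\sqrt\Theta}4\Big(\sqrt\Theta+\sqrt{H/\Lambda}\Big)\le\frac{\Lambda\Theta}2+\frac H{16}.\tag{10}$$

Finally, let $X_i=\Lambda\langle\chi_1,Av_i\rangle$. Condition on the unordered pairs. For either member $p$ of pair $i$, the variable $\Lambda\langle\chi_1,Ap\rangle$ is a Rademacher sum whose squared coefficients total at most $256\Lambda^2\|Ap\|^2\le256\Lambda$. Hoeffding's inequality and a union bound over the two members give $\Pr(|X_i|>t)\le4e^{-t^2/(512\Lambda)}$.

With $t_0=\sqrt{512\Lambda\log n}$, integrating this tail gives $\mathbb E(|X_i|-t_0)_+\le81\sqrt\Lambda/n$. Since $|c_i|\le1$,

$$\Lambda\mathbb E\langle\chi_1,A\zeta\rangle=\mathbb E\sum_ic_iX_i\le t_0V+81\sqrt\Lambda.\tag{11}$$

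Substitute (8)–(11) into (6). The terms in $\Theta$ cancel and the coefficient of $H$ is negative. What remains is at most $\epsilon N+(t_0+2)V+2+81\sqrt\Lambda$, and $\Lambda$ depends only on $\epsilon$. ∎

### C.3 Proof of Theorem 5

Use the notation of Section 2, with $n=T+1$, $v_i=y_ix_i$, and $v=yx$ for a fresh example. Fix a measurable choice of the $\alpha_i$ in (2), for instance the one of least norm. Let $\epsilon=1/20$. Choose $c_0$ so that $\eta\le1/2$ and $C_\epsilon\eta\sqrt{\log n}\le\epsilon$.

**The population solution.** Let $W_\star$ minimize $nL(W)+\|W\|^2/(2\eta)$. Its subgradient condition reads

$$W_\star=\eta n\,\mathbb E[\beta(v)v],$$

where $\beta(v)\in[0,1]$ equals 1 if $\langle W_\star,v\rangle<1$ and 0 if $\langle W_\star,v\rangle>1$. Put $\beta_i=\beta(v_i)$, $z_i^\star=\langle W_\star,v_i\rangle$ and $c_i=\beta_i-\alpha_i$.

If $c_i>0$ then $z_i\ge1\ge z_i^\star$. If $c_i<0$ then $z_i\le1\le z_i^\star$. Hence

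$$c_i(z_i-z_i^\star)\ge|c_i|\,|z_i-1|.\tag{12}$$

Define the following nonnegative quantities:

$$J=\mathbb E\sum_ic_i(z_i-z_i^\star),\qquad D=\frac{\|\mathbb EW-W_\star\|^2}\eta,\qquad B=\frac{\|W_\star\|^2}\eta,$$

$$N=\mathbb E\sum_i\beta_i|Z_i|,\qquad V=\mathbb E\sum_i|c_i|,$$

$$\Gamma=\mathbb E\sum_i(\alpha_i+\beta_i)\mathbb 1[Z_i>0],\qquad F=\mathbb E\sum_i(1-\beta_i)\mathbb 1[Z_i\le0].$$

The quantity $\Gamma$ is the credit described in Section 4.2. We bound $B$, $D$ and $F$ in terms of it.

**Applying Lemma 6.** Take $g(v)=\beta(v)v$ and the $c_i$ above. Then $u=(W-W_\star)/\eta$. By (3) we may take $\tilde u=W^{-n}/\eta$ and $u_0=W_\star/\eta$. Since $\mathbb E\zeta=-\mathbb Eu$, we have $\eta\mathbb E\langle u-\mathbb Eu,\zeta\rangle=J+D$. By exchangeability, $\eta n\mathbb E|\langle\tilde u,g(v)\rangle|=N$. The lemma therefore gives

$$J+D\le(N+V+1)/20.\tag{13}$$

**Bounding $V$ and $N$.** If $Z_i\le0$, then $z_i\le1/2$, so $\alpha_i=1$ and $|c_i|=1-\beta_i$. By (12),

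$$F\le2J,\qquad V\le F+\Gamma\le2J+\Gamma.\tag{14}$$

If $z_i>1$ then $\beta_i=|c_i|$. Also $Z_i\le\frac32+(z_i-1)_+$ by (3). So (12) gives $\mathbb E\sum_i\beta_i(Z_i)_+\le\frac32\Gamma+J$.

Since $W^{-i}$ is independent of $v_i$,

$$\mathbb E\sum_i\beta_iZ_i=\frac{\langle W_\star,\mathbb EW^{-n}\rangle}\eta\ge\frac{\|W_\star\|^2-\|\mathbb EW^{-n}-W_\star\|^2}{2\eta}\ge\frac B2-D-\eta.$$

The last step uses $\|\mathbb EW^{-n}-\mathbb EW\|\le\eta$. Now $|Z|=2(Z)_+-Z$ yields

$$N+B/2\le3\Gamma+2J+D+1/2.\tag{15}$$

Put $\Gamma'=\Gamma+1/2$. Substituting (14) and (15) into (13) gives $J+D\le(\Gamma'+J+D)/5$. Solving this and using (14) and (15) again,

$$J+D\le\Gamma'/4,\qquad F\le\Gamma'/2,\qquad B\le7\Gamma'.\tag{16}$$

**Comparing with $U$.** Let $M=\mathbb E\sum_i\mathbb 1[Z_i\le0]$. Since $\alpha_i=1$ whenever $Z_i\le0$,

$$\mathbb E\sum_i(\alpha_i+\beta_i)=2M+\Gamma-F.$$

For every $U$ we have $\ell_i(U)\ge\frac12(\alpha_i+\beta_i)(1-\langle U,v_i\rangle)$. Summing and taking expectations gives

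$$nL(U)\ge M+\frac{\Gamma-F}2-\frac{\langle U,\mathbb EW+W_\star\rangle}{2\eta}.$$

By (16), $(\Gamma-F)/2\ge(\Gamma'-1)/4$ and $\|\mathbb EW+W_\star\|\le\sqrt\eta\,(2\sqrt B+\sqrt D)\le6\sqrt{\eta\Gamma'}$. Therefore

$$M\le nL(U)+\frac14+3\|U\|\sqrt{\Gamma'/\eta}-\frac{\Gamma'}4\le nL(U)+\frac14+\frac{9\|U\|^2}\eta.$$

Since $n\,\mathrm{err}_T(\eta)\le M$, the theorem follows. ∎
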